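# The Exact Price of Preconditioner Drift: A Sample-Size Law and a Sharp Divergence Window for Second-Order Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated versions of Sophia, SOAP and Muon average updates that were computed with different preconditioners. This *preconditioner drift* has been blamed for slow and unstable training, but existing theory offers only upper bounds and constructed counterexamples. We determine its exact cost for high-dimensional least squares with $d$ parameters and $n$ samples spread over many clients. The cost depends on one number, the normalized mean-square drift $\Delta$.

(i) **Sample-size law.** For every fixed number of rounds and every noise level, the best error available to a basis-free server equals the best drift-free error with $n/(1+\Delta)$ samples. An explicit momentum method attains it.

(ii) **Divergence window.** If $1/(1+\Delta)<n/d<1+\Delta$, no such server can fit even noiseless data, and averaging diverges exponentially for every step size and momentum. Outside the closed window, averaging with a small step converges.

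(iii) **Hardness of aggregation.** For Gaussian drift, the window also binds arbitrary servers that see every individual update. Their round complexity jumps from $O(\log(1/\epsilon))$ to $\Theta(d)$.

We compute $\Delta$ in closed form for diagonal, spectral and Newton preconditioners.

## 1 Introduction

Preconditioned optimizers accelerate centralized training, so it is natural to run them on the clients of a federated learning (FL) system. Liu et al. (2026) report that this often fails on non-IID data. Each client adapts its preconditioner to its own samples, and the average of the resulting updates can make little progress or diverge. They call this preconditioner drift. Their method, FedPAC, partly aligns the preconditioners and mixes the previous global update into each local step.

Their analysis treats drift as extra noise in an upper bound, and it assumes bounded gradients along the trajectory. It therefore cannot say when divergence occurs, or whether a better server would avoid it. We ask:

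*What exactly is lost when clients use different preconditioners, and how much of it can the server recover?*

We answer this for random least squares in high dimension. Drift has precisely the effect of discarding a fraction $\Delta/(1+\Delta)$ of the data. It also obstructs optimization. In a window around $n=d$, the training loss stays bounded away from zero although all clients share a zero-loss model. This happens on typical data, including IID Gaussian data.

Our contributions are as follows.

- **Exact optimal performance.** We find the optimal error after $R$ rounds, and the optimal training loss on noiseless data. The formulas are universal over a class of data-dependent preconditioners (Theorem 5.3).
- **A sharp threshold.** We locate both edges of the window and show that plain averaging has the same edges as the optimal server (Corollary 5.4, Theorem 5.5). The recovery threshold persists with as few as two clients (Theorem 5.7).
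- **A lower bound for every aggregation rule.** For Gaussian drift, the error floor and the window hold for $\Omega(d)$ rounds against any randomized server that sees all updates and local losses (Theorem 5.6).

## 2 Related Work

### 2.1 Local preconditioning in FL

Chen et al. (2020) and Wang et al. (2021) show that client-specific adaptive steps can cause divergence or a biased solution. Mime (Karimireddy et al., 2021) avoids drift by freezing a shared optimizer state. FedPAC and FedMIX-P (Liu, 2026) reduce drift and bound its effect. Boudou et al. (2026) show that only positively affine aggregation always preserves monotonicity. Wang (2026) determines the worst-case bias of local updates with a common filter. To our knowledge, no earlier work gives the optimal performance at a given drift, or a threshold for typical data.

### 2.2 Average-case analysis of iterative methods

The case $\Delta=0$ of our formulas is known. Pedregosa and Scieur (2020) obtain average-case optimal methods from orthogonal polynomials. Celentano et al. (2020) prove that approximate message passing (AMP; Donoho et al., 2009) is optimal among first-order methods. Our server has the form of AMP, with the preconditioned features replacing the transposed design.

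Drift makes the iteration matrix non-normal, so its eigenvalues do not determine the error. Chen, Greenbaum and Trogdon (2025) treat this difficulty for GMRES on shifted Ginibre matrices. We use the standard leave-one-out resolvent method (Bai and Zhou, 2008) and a reduction to Krylov spaces in the style of Chewi et al. (2023).

### 2.3 Mismatched and transpose-free linear systems

In fixed dimension, $1+\Delta$ is the classical variance inflation of an inefficient estimating equation (Godambe, 1960). Akemann et al. (2021) show that the eigenvalues of a product of two correlated complex Gaussian matrices fill an ellipse. Their critical point, where the ellipse reaches the origin, corresponds to the edge of our window. Halikias et al. (2026) study worst-case barriers for linear algebra without the transpose. Our contribution is the exact optimization and estimation theory in this setting, including its universality and the bounds against all servers.

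## 3 A Unified Model

### 3.1 Problem Setup

Each of $N$ clients holds features $X_i\in\mathbb R^{m\times d}$, labels $y_i=X_ix^\star+\varepsilon_i$, and the loss $\frac12\|X_ix-y_i\|^2$. Put $n=Nm$, and let $X,y,\varepsilon$ be the stacked data. We study the error $\|x-x^\star\|^2$ and the training loss
$$\mathcal L(x)=\tfrac dn\|Xx-y\|^2 .$$
Matrix norms are spectral unless marked otherwise, and $\overline{\operatorname{tr}}=\frac1d\operatorname{tr}$.

### 3.2 Unified Abstraction of Local Training

On receiving $x$, client $i$ returns the update $Y_i^\top(y_i-X_ix)$. The matrix $Y_i\in\mathbb R^{m\times d}$ describes its optimizer.

For example, $K$ local steps of size $\eta_l$ with a symmetric preconditioner $P_i$ give
$$Y_i=\psi(X_iP_iX_i^\top)X_iP_i,\qquad \psi(t)=\frac{1-(1-\eta_lt)^K}{t}. \tag{1}$$
Training to zero local loss gives $\psi(t)=1/t$. The preconditioner may depend on the client's features.

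With $Y$ the stack of the $Y_i$, the server receives the sum
$$U(x)=Y^\top(y-Xx)=U(0)-Tx,\qquad T=Y^\top X. \tag{2}$$

An *$R$-round server* is any randomized procedure that broadcasts $R$ adaptively chosen points, receives $U$ at each, and outputs $\hat x$. It is *basis-free* if it runs in a Haar-random orthonormal basis that is hidden from it. A basis-free server may be told the whole instance in the original coordinates.

This class contains every method that combines the received updates linearly, however it chooses the coefficients. Examples are outer momentum, Anderson acceleration, GMRES and exact line search. If the law of the instance is rotation invariant, hiding the basis changes nothing, so lower bounds for basis-free servers hold for all servers.

### 3.3 Preconditioner Drift

A common scalar factor in the $Y_i$ can be absorbed into the server step. We normalize so that $X_iX_i^\top$ and $X_iY_i^\top$ both tend to $I_m$.

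**Definition 1 (Drift).** $\Delta=\lim_{d\to\infty}\frac1m\|Y_i-X_i\|_F^2$.

For one local step this is the limit of $\frac1m\|X_i(P_i-I)\|_F^2$, a curvature-weighted version of the drift metric of Liu et al. (2026). Equivalently, $1/(1+\Delta)$ is the squared cosine between a client's update and its negative gradient.

## 4 Our Algorithm: The Optimal Server

Let $\gamma=\lim n/d$, and let $\sigma^2$ be the noise-to-signal ratio. Define
$$E_0=1,\qquad \frac1{E_{r+1}}=1+\frac{\gamma}{1+\Delta}\cdot\frac1{\sigma^2+E_r},\qquad \mu_r=\frac{1-E_r}{\gamma}. \tag{3}$$
The sequence $E_r$ decreases to a limit $E_\infty$.

> **Algorithm 1.** Set $x^0=b^{-1}=0$. For $r=0,1,\dots$:
>
> 1. Broadcast $x^r$ and receive $U(x^r)$.
> 2. Set $b^r=U(x^r)+\mu_rb^{r-1}$.
> 3. Set $x^{r+1}=\mu_{r+1}(\gamma x^r+b^r)$.

This is server momentum with weight decay. It uses only the sum of the updates, and no preconditioner is transmitted.

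## 5 Theoretical Analysis

Limits of random quantities as $d\to\infty$ are in probability.

**Assumption 5.1 (Data).** The number $m$ is fixed and $n/d\to\gamma\in(0,\infty)$. The pairs $(X_i,Y_i)$ are independent and identically distributed. Independently of them and of each other, $x^\star\sim\mathcal N(0,I_d/d)$ and $\varepsilon\sim\mathcal N(0,\sigma^2I_n/d)$.

**Assumption 5.2 (Isotropy on average).** There is a constant $C_0$ such that $\|X\|,\|Y\|\le C_0$ with probability tending to one. For every deterministic sequence of $d\times d$ matrices $M$ of bounded norm, the matrices
$$X_iMX_i^\top,\qquad X_iMY_i^\top,\qquad (1+\Delta)^{-1}Y_iMY_i^\top$$
all equal $(\overline{\operatorname{tr}}M)I_m+o(1)$.

These assumptions allow non-IID data, because each client may first draw its own covariance. Only the population of clients must be isotropic. Section 6 gives examples.

**Theorem 5.3 (Exact optimal performance).** *Suppose Assumptions 5.1 and 5.2 hold, and fix $R$.*

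*(a) Algorithm 1 satisfies $\|x^R-x^\star\|^2\to E_R$. Every basis-free $R$-round server satisfies $\|\hat x-x^\star\|^2\ge E_R-o(1)$.*

*(b) If $\sigma=0$, every basis-free $R$-round server satisfies $\mathcal L(\hat x)\ge L_R-o(1)$, where*
$$L_R=\Bigg[\sum_{k=0}^R\frac{(1+\gamma+\dots+\gamma^k)^2}{\gamma^k(1+\Delta)^k}\Bigg]^{-1}.$$
*A linear server with deterministic coefficients attains $L_R$.*

**Corollary 5.4 (The window).** *Let $\sigma=0$. Then $E_\infty=\max\{0,\,1-\gamma/(1+\Delta)\}$. In the window*
$$\frac1{1+\Delta}<\gamma<1+\Delta, \tag{W}$$
*the optimal training loss has the positive limit*
$$L_\infty=\frac{\Delta}{2+\Delta}\Big(1-\frac{\gamma}{1+\Delta}\Big)\Big(1-\frac1{\gamma(1+\Delta)}\Big).$$
*If instead $\varrho:=(1+\Delta)\min\{\gamma,1/\gamma\}<1$, then $L_R=\Theta(\varrho^R)$.*

**Theorem 5.5 (Averaging and momentum).** *Suppose Assumptions 5.1 and 5.2 hold with $\sigma=0$. Consider*
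$$x^{r+1}=x^r+\eta U(x^r)+\beta(x^r-x^{r-1}),\qquad x^{-1}=x^0=0,$$
*and let $\ell_R=\lim_d\mathcal L(x^R)$.*

*(a) In (W), there are $c,\delta>0$ such that $\ell_R\ge c(1+\eta\delta)^{2R}$ for all $R$, all $\eta>0$ and all $\beta\ge0$.*

*(b) If $\varrho<1$, $\beta=0$ and $\eta$ is small enough, then $\ell_R\to0$ exponentially.*

For the next result, *Gaussian drift* means that $X$ has independent $\mathcal N(0,1/d)$ entries and $Y=X+\sqrt\Delta\,X'$, where $X'$ is an independent copy of $X$. This satisfies Assumption 5.2.

A *full-information server* is given $Y$, and receives the entire residual vector $y-Xx$ at each point it broadcasts. It therefore knows every individual update and every local loss. Its computation is unrestricted.

**Theorem 5.6 (Every aggregation rule).** *Suppose Assumption 5.1 holds with Gaussian drift and $\Delta>0$.*

*(a) For each $E\in(0,E_\infty)$ there is $c>0$ such that every full-information server using at most $cd$ rounds has $\|\hat x-x^\star\|^2\ge E-o(1)$.*

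*(b) If $\sigma=0$ and (W) holds, there is $c>0$ such that every full-information server using at most $cd$ rounds has $\mathcal L(\hat x)\ge c-o(1)$.*

Such a server learns $X$ and $y$ in $d+1$ rounds. On noiseless data, reaching a small fixed loss $\epsilon$ therefore takes $\Theta(d)$ rounds in the window, and $O(\log(1/\epsilon))$ rounds when $\varrho<1$.

The recovery threshold does not require small clients.

**Theorem 5.7 (Few large clients).** *Fix $N\ge2$, and let $m/d\to\theta\in(0,1)$ and $\gamma=N\theta$. Let $x^\star\sim\mathcal N(0,I/d)$ be independent of the clients, and let $\sigma=0$. Suppose each client trains to zero loss in a randomly oriented geometry: $Y_i^\top X_i=O_i\Pi O_i^\top$, with independent Haar orthogonal $O_i$. Here $\Pi^2=\Pi$ is deterministic, has rank $m$ and bounded norm, and $\|\Pi\|_F^2/m\to1+\Delta$. Then the optimal limiting error over all $R$-round servers is*
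$$\Bigg[1+\frac N{N-1}\sum_{k=1}^R\Big(\frac{\gamma-\theta}{1+\Delta-\theta}\Big)^k\Bigg]^{-1}.$$
*It tends to zero as $R\to\infty$ exactly when $\gamma\ge1+\Delta$.*

**(1) What does drift cost?** Recursion (3) depends on $\gamma$ and $\Delta$ only through $\gamma/(1+\Delta)$. For $\sigma>0$, its limit is the risk of optimally tuned centralized ridge regression on $n/(1+\Delta)$ samples. Under Gaussian drift, Theorem 5.6 shows that no merging rule recovers the lost samples in $o(d)$ rounds.

**(2) What can alignment and correction achieve?** For $\gamma\neq1$, let $\kappa=\big(\frac{1+\sqrt\gamma}{1-\sqrt\gamma}\big)^2$ be the ratio of the edges of the limiting nonzero spectrum of $X^\top X$. Then
$$\varrho=(1+\Delta)\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2 .$$
Drift multiplies the accelerated contraction factor by exactly $1+\Delta$. For linear convergence, alignment must bring $\Delta$ below $4\sqrt\kappa/(\sqrt\kappa-1)^2$. With one local step, the correction in FedPAC is the momentum term of Theorem 5.5, so it does not remove the divergence.

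## 6 Instantiations

**Proposition 6.1.** *In each case below, Assumption 5.2 holds after scalar normalization. This is true for any fixed $K$ with a small enough local step, and for training to zero local loss. The value of $\Delta$ does not depend on $K$.*

*(a) Diagonal. Let $(X_i)_{jk}=s_{ik}g_{ijk}/\sqrt d$, with independent standard Gaussian $g_{ijk}$. The scales $s_{ik}$ are independent copies of a variable $s$ with $\mathbb Es^2=1$, bounded away from $0$ and $\infty$. Let $v_{ik}=\frac dm\sum_j(X_i)_{jk}^2$ be the rescaled diagonal of the local Hessian, and let $P_i=\operatorname{diag}(\phi(v_{ik}))$ with $\phi$ as in Table 1. Then*
$$1+\Delta=\mathbb E[v\phi(v)^2]\big/\big(\mathbb E[v\phi(v)]\big)^2.$$

*(b) Spectral. Let $m=1$ and $d=p^2$. The feature is a $p\times p$ matrix $a$ with independent $\mathcal N(0,1/d)$ entries, and $P_ia=\operatorname{Ortho}(a)/\sqrt p$, where $\operatorname{Ortho}$ is the polar factor. Then $1+\Delta=9\pi^2/64$.*

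*(c) Newton. The rows of $X_i$ are independent $\mathcal N(0,\Sigma_i/d)$ vectors given $\Sigma_i=O_i\Lambda O_i^\top$, with $O_i$ Haar, and $P_i=\Sigma_i^{-1}$. The matrices $\Lambda^{\pm1}$ are bounded, $\overline{\operatorname{tr}}\Lambda=1$, and $\overline{\operatorname{tr}}\Lambda^{-1}$ converges. Then $1+\Delta=\lim\overline{\operatorname{tr}}\Lambda^{-1}$.*

**Table 1.** Exact drift of several local optimizers.

| Local optimizer | $1+\Delta$ | Example window for $n/d$ |
|---|---|---|
| Unclipped Sophia: $\phi=1/v$, $m\ge5$ | $\frac m{m-2}\mathbb Es^{-2}$ | $(0.29,\,3.47)$ for $m=10$, $s^2$ uniform on $\{0.2,1.8\}$ |
| Partly aligned Sophia: $\phi=\frac1{1-\lambda+\lambda v}$, $0<\lambda<1$ | greater than $1$ | nonempty for every such $\lambda$ |
| Sign descent or Adam: $\phi=v^{-1/2}$, $m=1$ | $\frac{\pi}{2(\mathbb Es)^2}$ | $(2/\pi,\,\pi/2)$ on IID data |
| Muon, Shampoo or SOAP: $m=1$ | $9\pi^2/64$ | $(0.72,\,1.39)$ on IID data |
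| Newton with the client's true covariance | $\lim\overline{\operatorname{tr}}\Lambda^{-1}$ | $(0.36,\,2.78)$ for eigenvalues uniform on $\{0.2,1.8\}$ |

On a one-sample loss, undamped Adam moves only along $\operatorname{sign}(a)$. Idealized Muon, Shampoo and SOAP move only along $\operatorname{Ortho}(a)$. The corresponding rows describe these optimizers when they are run to zero local loss.

Preconditioning has a benefit to set against this cost. Replace the features by $X_iS$ and the target by $S^{-1}x^\star$, with $S$ invertible, and diagonal in the case of Sophia. For the first and last rows of the table, Algorithm 1 follows the same trajectory in the variable $Sx$. The conditioning of $S$ then has no effect.

## 7 Conclusion

For high-dimensional least squares, preconditioner drift divides the effective sample size by $1+\Delta$. It also prevents training when $n/d$ lies between $1/(1+\Delta)$ and $1+\Delta$. Server momentum with weight decay achieves the optimal error. Under Gaussian drift, no aggregation rule improves its limit in a sublinear number of rounds, so a remedy must change what the clients compute or send.

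## 8 Limitations and Future Work

**Model.** We treat least squares with full participation and preconditioners that are fixed across rounds. Gradient-dependent optimizers are covered only with one sample per client. Client-side control variates and transmitted curvature are outside the model.

**Order of limits.** Theorems 5.3, 5.5 and 5.7 take $d\to\infty$ before $R\to\infty$. Only Theorem 5.6 allows $R$ to grow with $d$.

**Servers that use coordinates.** For the diagonal and spectral examples, our lower bounds cover basis-free servers only. Extending them to all servers remains open.

## References

- Akemann, G., Byun, S.-S., Kang, N.-G. A non-Hermitian generalisation of the Marchenko–Pastur distribution: from the circular law to multi-criticality. *Ann. Henri Poincaré*, 2021.
- Bai, Z., Zhou, W. Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, 2008.
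- Boudou, T., Le Bars, B., Gupta, N., Bellet, A. Dangerous liaisons of convex learning and non-affine aggregation. arXiv:2606.28123, 2026.
- Celentano, M., Montanari, A., Wu, Y. The estimation error of general first order methods. *COLT*, 2020.
- Chen, T., Greenbaum, A., Trogdon, T. GMRES, pseudospectra, and Crouzeix's conjecture for shifted and scaled Ginibre matrices. *Math. Comp.*, 2025.
- Chen, X., Li, X., Li, P. Toward communication efficient adaptive gradient method. *FODS*, 2020.
- Chewi, S., de Dios Pont, J., Li, J., Lu, C., Narayanan, S. Query lower bounds for log-concave sampling. *FOCS*, 2023.
- Collins, B., Śniady, P. Integration with respect to the Haar measure on unitary, orthogonal and symplectic group. *Comm. Math. Phys.*, 2006.
- Donoho, D., Maleki, A., Montanari, A. Message-passing algorithms for compressed sensing. *PNAS*, 2009.
- Godambe, V. P. An optimum property of regular maximum likelihood estimation. *Ann. Math. Statist.*, 1960.
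- Halikias, D., Hochstenbach, M. E., Townsend, A. Transpose-free linear algebra. arXiv:2606.01335, 2026.
- Karimireddy, S. P., et al. Breaking the centralized barrier for cross-device federated learning. *NeurIPS*, 2021.
- Laurent, B., Massart, P. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- Liu, J. FedMIX-P: Mixing local and global preconditioners for federated vision and language model training. arXiv:2610.01515, 2026.
- Liu, J., Shang, F., Liu, H., Liu, J., An, W., Liu, Y. Taming preconditioner drift: Unlocking the potential of second-order optimizers for federated learning on non-IID data. arXiv:2602.19271, 2026.
- Pedregosa, F., Scieur, D. Acceleration through spectral density estimation. *ICML*, 2020.
- Vershynin, R. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Wang, J., et al. Local adaptivity in federated learning: Convergence and consistency. arXiv:2106.02305, 2021.
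- Wang, M. Faster to the wrong answer: The price of local updates in federated optimization. arXiv:2611.24057, 2026.
- Yin, Y. Q., Bai, Z. D., Krishnaiah, P. R. On the limit of the largest eigenvalue of the large dimensional sample covariance matrix. *Probab. Theory Related Fields*, 1988.

## Appendix A: Two Key Lemmas

### A.1 Setup and Notation

Put $h=\gamma(1+\Delta)$. Define monic polynomials $C_k$ and $B_k$ of degree $k$, with $C_{-1}=0$, by
$$\sum_{k\ge0}t^kC_k(z)=\frac1{(1+t)(1+\gamma t)-tz},\qquad B_k=C_k+C_{k-1}. \tag{4}$$
Comparing coefficients gives
$$zC_k=C_{k+1}+(1+\gamma)C_k+\gamma C_{k-1}=B_{k+1}+\gamma B_k. \tag{5}$$
Also $C_k(0)=(-1)^k(1+\gamma+\dots+\gamma^k)$.

These polynomials do not depend on $\Delta$. The first lemma shows that drift preserves their orthogonality and changes only their norms.

### A.2 Orthogonality under Drift

**Lemma A.1.** *Under Assumptions 5.1 and 5.2, for fixed $k,l$ and the Frobenius inner product,*
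$$\tfrac1d\langle B_k(T),B_l(T)\rangle\to h^k\delta_{kl},\qquad \tfrac1n\langle XC_k(T),XC_l(T)\rangle\to h^k\delta_{kl},$$
$$\tfrac1d\langle C_k(T)Y^\top,C_l(T)Y^\top\rangle\to h^{k+1}\delta_{kl}.$$

*Proof.* Work on the event $\|X\|,\|Y\|\le C_0$. For small $s>0$, let $G=(I+sT)^{-1}$, and let $G_i$ be the same matrix with client $i$ removed.

Write $\approx$ when the norm of a difference tends to zero in probability. All matrices below are uniformly bounded and the clients are exchangeable, so these relations may be averaged over $i$. Assumption 5.2 holds for every deterministic sequence, and hence also for bounded random $M$ independent of client $i$. Since $G-G_i$ has rank at most $m$, replacing $G_i$ by $G$ changes normalized traces by $O(1/d)$.

**Step 1: One resolvent.** Let $g=\overline{\operatorname{tr}}\,G$ and $u=sg/(1+sg)$. Assumption 5.2 gives $(I+sX_iG_iY_i^\top)^{-1}\approx(1-u)I$ and $Y_iG_iY_i^\top\approx(1+\Delta)gI$. The Woodbury formula
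$$G=G_i-sG_iY_i^\top(I+sX_iG_iY_i^\top)^{-1}X_iG_i$$
then yields
$$X_iG\approx(1-u)X_iG_i,\qquad GY_i^\top\approx(1-u)G_iY_i^\top,\qquad Y_iG\approx Y_iG_i-(1+\Delta)uX_iG_i. \tag{6}$$

Taking the trace of $G+sTG=I$ gives
$$g+\frac{\gamma sg}{1+sg}\approx1. \tag{7}$$
The left side has derivative at least one in $g>0$, so $g$ converges to the unique positive root. From now on $g$ and $u$ denote the limits. They satisfy
$$g=1-\gamma u,\qquad s=\frac{u}{(1-u)(1-\gamma u)}.$$

**Step 2: Two resolvents.** Let $G',g',u'$ correspond to a second parameter $s'$, and put $\varphi=\frac1d\langle G,G'\rangle$. Taking the inner product of $G'+s'TG'=I$ with $G$ gives
$$g\approx\varphi+\frac{s'}d\sum_i\operatorname{tr}\big(X_iG'(Y_iG)^\top\big).$$
Apply (6), and then Assumption 5.2 with $M=G_i'G_i^\top$. This gives
$$g\approx\varphi\,\big[1+\gamma s'(1-u')\big(1-(1+\Delta)u\big)\big].$$
Since $s'(1-u')=u'/g'$ and $g'+\gamma u'=1$, we obtain
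$$\varphi\to\frac{gg'}{1-huu'}.$$

In the same way, (6) gives
$$\tfrac1n\langle XG,XG'\rangle\approx(1-u)(1-u')\varphi,\qquad \tfrac1d\langle GY^\top,G'Y^\top\rangle\approx h(1-u)(1-u')\varphi.$$

**Step 3: Coefficients.** By (4),
$$\frac Gg=\sum_k(-u)^kB_k(T),\qquad \frac G{g(1-u)}=\sum_k(-u)^kC_k(T).$$
So the generating functions of the three families of inner products converge, for small $u,u'>0$, to
$$\frac1{1-huu'},\qquad\frac1{1-huu'},\qquad\frac h{1-huu'}.$$
These generating functions are holomorphic and uniformly bounded on a fixed complex polydisc. Vitali's theorem, applied along almost surely convergent subsequences, gives convergence of their Taylor coefficients. ∎

### A.3 Reduction to a Krylov Space

**Lemma A.2.** *For any basis-free $R$-round server, one can construct independent $g_0,\dots,g_R\sim\mathcal N(0,I/d)$, independent of the instance, such that*
$$\hat x\in\operatorname{span}\{T^kU(0):k<R\}+\operatorname{span}\{T^kg_j:j,k\le R\}.$$

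*Proof.* Condition on the instance and on the server's private randomness. Let the Haar matrix $Q$ map the server's coordinates to the original ones. Let $V$ be the span, in the server's coordinates, of all vectors sent or received so far.

We maintain the following invariant: given the history and $Q|_V$, the matrix $Q$ is uniform among orthogonal matrices with that restriction.

Write the next query as $x=x_\parallel+x_\perp$, with $x_\parallel\in V$ and $x_\perp\perp V$. Then $Qx_\perp$ is uniform on a sphere in $(QV)^\perp$. It can be generated as a multiple of the projection of a fresh Gaussian vector $g_j$ onto that space. Thus $Qx\in QV+\operatorname{span}(g_j)$.

The vector $U(Qx)$ is now determined. Revealing $Q^\top U(Qx)$ only extends the subspace on which $Q$ is known, so the invariant persists. Treat the output as a final query without a response. The claim follows by induction from $U(x)=U(0)-Tx$. ∎

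## Appendix B: Proofs of Theorem 5.3 and Corollary 5.4

**Step 1: Gram matrices.** Consider the vectors
$$B_k(T)x^\star,\qquad C_k(T)Y^\top\varepsilon,\qquad B_k(T)g_j\qquad(j,k\le R),$$
omitting the second family if $\sigma=0$.

Given $(X,Y)$ of bounded norm, their inner products are Gaussian quadratic forms with variance $O(1/d)$. By Lemma A.1, their Gram matrix converges to a positive diagonal matrix, with entries $h^k$, $\sigma^2h^{k+1}$ and $h^k$ respectively.

The squared norm of a linear combination is therefore $1+o(1)$ times its limiting value, uniformly over all coefficients. In that limiting value, the $g_j$ terms contribute nonnegatively. By Lemma A.2, it suffices to minimize over outputs of the form
$$\hat x=q(T)U(0),\qquad q=\sum_{k<R}q_kC_k.$$

**Step 2: The optimal error.** We have $U(0)=Tx^\star+Y^\top\varepsilon$. By (5), with $q_R=0$, the limiting error is
$$J_R(q)=(1-\gamma q_0)^2+\sum_{k=0}^{R-1}h^{k+1}\big[(q_k+\gamma q_{k+1})^2+\sigma^2q_k^2\big].$$

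If $q_0=0$, then $J_R\ge1$. Otherwise write $q_{k+1}=-q_0q'_k$, which gives
$$J_R(q)=(1-\gamma q_0)^2+hq_0^2\big(\sigma^2+J_{R-1}(q')\big),\qquad J_0=1.$$
Minimize over $q'$ and then over $q_0$. By induction, $\min J_R=E_R$, attained at $q_0=\mu_R$.

Let $\mathsf S$ be the shift $C_k\mapsto C_{k+1}$. The minimizing polynomials satisfy
$$q^{(0)}=0,\qquad q^{(r+1)}=\mu_{r+1}(1-\mathsf Sq^{(r)}).$$

**Step 3: Algorithm 1 computes these polynomials.** Let $\mathsf S^*$ be the shift $C_k\mapsto C_{k-1}$. By (5), multiplication by $z$ equals $\mathsf S+1+\gamma+\gamma\mathsf S^*$.

Put $w^{(r)}=1-(\mathsf S+\gamma)q^{(r)}$. Then $w^{(0)}=1$ and $q^{(r+1)}=\mu_{r+1}(\gamma q^{(r)}+w^{(r)})$. For $r\ge1$,
$$w^{(r)}-(1-zq^{(r)})=(1+\gamma\mathsf S^*)q^{(r)}=\mu_r\big(1-\mathsf Sq^{(r-1)}-\gamma q^{(r-1)}\big)=\mu_rw^{(r-1)}.$$
These are the recursions of Algorithm 1, with $x^r=q^{(r)}(T)U(0)$ and $b^r=w^{(r)}(T)U(0)$. This proves (a).

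**Step 4: The training loss.** Let $\sigma=0$. Repeat Step 1 with the vectors $\sqrt{d/n}\,XC_k(T)x^\star$ and $\sqrt{d/n}\,XC_k(T)g_j$.

We have $x^\star-q(T)U(0)=p(T)x^\star$, where $p=1-zq$ ranges over all polynomials of degree at most $R$ with $p(0)=1$. For $p=\sum_kp_kC_k$, the limiting loss is
$$\|p\|_h^2:=\sum_kp_k^2h^k.$$
By Cauchy–Schwarz, its minimum subject to $\sum_kp_kC_k(0)=1$ is
$$\Big[\sum_{k\le R}C_k(0)^2h^{-k}\Big]^{-1}=L_R.$$
This proves (b). ∎

**Proof of Corollary 5.4.** For $\sigma=0$, recursion (3) gives $1/E_R=\sum_{k\le R}(\gamma/(1+\Delta))^k$, and hence the value of $E_\infty$.

Condition (W) is equivalent to $h>\max\{1,\gamma\}^2$. In that case substitute $t=1/h$ into
$$\sum_{k\ge0}(1+\dots+\gamma^k)^2t^k=\frac{1+\gamma t}{(1-t)(1-\gamma t)(1-\gamma^2t)}.$$
If $\varrho<1$, then $\gamma\ne1$ and the $k$th term of $1/L_R$ is $\Theta(\varrho^{-k})$. ∎

## Appendix C: Proof of Theorem 5.5

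We have $x^\star-x^r=\pi_r(T)x^\star$, where
$$\pi_{-1}=\pi_0=1,\qquad \pi_{r+1}=(1-\eta z)\pi_r+\beta(\pi_r-\pi_{r-1}).$$
By Step 4 of Appendix B, $\ell_R=\|\pi_R\|_h^2$.

**(a)** At $z=0$, the poles of (4) have moduli $1$ and $1/\gamma$. In (W), both exceed $h^{-1/2}$. By continuity this remains true at $z=-\delta$ for some $\delta>0$. Hence
$$A:=\sum_kC_k(-\delta)^2h^{-k}<\infty.$$
Cauchy–Schwarz gives $\pi_R(-\delta)^2\le A\ell_R$. By induction, $\pi_r(-\delta)$ is nondecreasing and $\pi_{r+1}(-\delta)\ge(1+\eta\delta)\pi_r(-\delta)$. Take $c=1/A$.

**(b)** Write $z=1+\gamma+w+\gamma/w$. Factoring the denominator of (4) gives
$$(w-\gamma/w)\,C_k(z)=w^{k+1}-(\gamma/w)^{k+1}.$$
On the circle $|w|=\sqrt h$ we have $|w-\gamma/w|^2\le4h$. Apply Parseval's identity to $(w-\gamma/w)p(z)$ and keep only the positive powers of $w$. For every polynomial $p$, this gives
$$\|p\|_h^2\le4\max_{|w|=\sqrt h}|p(z)|^2 .$$

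On this circle,
$$\operatorname{Re}z\ge-(\sqrt h-1)(\sqrt h-\gamma)/\sqrt h.$$
If $\varrho<1$, then $\sqrt h$ lies strictly between $1$ and $\gamma$, so the right side is positive. For small $\eta$ we thus have $\max|1-\eta z|<1$ on the circle. Apply the bound to $p=(1-\eta z)^R$. ∎

## Appendix D: Proof of Theorem 5.6

Put $\nu=\Delta/(1+\Delta)$ and $M=Y/(1+\Delta)$. Gaussian conditioning gives
$$X=M+\sqrt{\nu/d}\,Z,$$
where $Z$ has independent standard Gaussian entries and is independent of $M$.

We strengthen the server by giving it $M$ and $y$ in advance. We may then assume that it chooses orthonormal vectors $v_1,\dots,v_k$ adaptively and observes each $Zv_t$. Counting its output as a last query, we have $k=R+1$ and $\hat x\in V_k$, where $V_t=\operatorname{span}(v_1,\dots,v_t)$.

Define
$$\alpha_t=\langle v_t,x^\star\rangle,\qquad A_t=\sum_{j\le t}\alpha_j^2,\qquad \rho_t=\operatorname{dist}(x^\star,V_t)^2=\|x^\star\|^2-A_t.$$

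### D.1 The Error Floor

Fix $E\in(0,E_\infty)$ and put $\delta=d^{-1/4}$. The event $\mathcal A=\{|\rho_0-1|\le\delta\}$ has probability tending to one. Since $\|\hat x-x^\star\|^2\ge\rho_k$, it suffices to show that
$$\mathbb P(\mathcal A,\ A_k>1-E)\to0.$$

The idea is that $Zx^\star$ acts as label noise. The server can remove only the part of this noise that comes from directions it has already found.

**Step 1: A Brownian representation.** Condition on $M$, $x^\star$, $\varepsilon$ and the history before query $t$. Then $Z$ is known on $V_{t-1}+\operatorname{span}(x^\star)$ and is standard Gaussian on its orthogonal complement. With $\zeta=Zx^\star-\sum_{j<t}\alpha_jZv_j$, it follows that
$$Zv_t\sim\mathcal N\Big(\frac{\alpha_t}{\rho_{t-1}}\zeta,\ \frac{\rho_t}{\rho_{t-1}}I_n\Big).$$

Let $W$ be an independent standard Brownian motion in $\mathbb R^n$. The displayed law is also the conditional law of $(W(\rho_{t-1})-W(\rho_t))/\alpha_t$, given $W(\rho_{t-1})=\zeta$ and the path after time $\rho_{t-1}$.

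By induction, we may therefore generate the transcript by
$$Zx^\star=W(\rho_0),\qquad Zv_t=\frac{W(\rho_{t-1})-W(\rho_t)}{\alpha_t}.$$
If $\alpha_t=0$, we use a fresh standard Gaussian vector instead.

**Step 2: Simulation from one noisy observation.** Fix $x^\star$ in $\mathcal A$, and define
$$\widetilde W(u)=W(\rho_0)-W(\rho_0-u)\quad(0\le u\le1-E),$$
$$y'=Mx^\star+\varepsilon+\sqrt{\nu/d}\;W(\rho_0-1+E).$$
Given $(M,x^\star,y')$, the process $\widetilde W$ is a standard Brownian motion. Moreover,
$$y=y'+\sqrt{\nu/d}\;\widetilde W(1-E),\qquad Zv_t=\frac{\widetilde W(A_t)-\widetilde W(A_{t-1})}{\alpha_t}\quad\text{while }A_t\le1-E.$$

The server can thus be simulated until $A_t$ first exceeds $1-E$. The simulator needs only $M$, $y'$, private randomness, and at most $k$ adaptive measurements $\langle v_t,x^\star\rangle$.

**Step 3: A change of measure.** Given $(M,x^\star)$, the vector $y'-Mx^\star$ is centered Gaussian with coordinate variance $(\sigma^2+\nu(\rho_0-1+E))/d$.

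Replace this variance by the constant $(\sigma^2+\nu(E+\delta))/d$. On $\mathcal A$, the new variance is at least the old one, and their ratio is $1+O(\delta)$. The old density is therefore at most $e^{O(n\delta)}=e^{o(d)}$ times the new one.

Under the new law, $x^\star$ given $(M,y')$ is Gaussian with covariance
$$\Gamma=\frac1d\Big(I+\frac{M^\top M}{\sigma^2+\nu(E+\delta)}\Big)^{-1}\preceq\frac Id .$$
By the Marchenko–Pastur law, $\operatorname{tr}\Gamma\to g$, where $g>0$ solves
$$g+\frac{\gamma g}{(1+\Delta)\sigma^2+\Delta E+g}=1.$$

The left side increases in $g$. At $g=E$ it equals
$$E+\frac{\gamma E}{(1+\Delta)(\sigma^2+E)}.$$
This expression is strictly increasing in $E$, and by (3) it equals one at $E_\infty$. Since $E<E_\infty$, we conclude that $g>E$.

**Step 4: Few measurements do not help.** Fix $M$ with $\operatorname{tr}\Gamma=g+o(1)$, and suppose $k/d\le(g-E)/2$.

After the adaptive linear measurements, the posterior of $x^\star$ is still Gaussian. Its covariance satisfies $0\preceq\Gamma'\preceq\Gamma$ and $\operatorname{rank}(\Gamma-\Gamma')\le k$. For large $d$,
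$$\operatorname{tr}\Gamma'\ge\operatorname{tr}\Gamma-k/d\ge E+\delta+(g-E)/4.$$

If $\mathcal A$ holds and $A_t>1-E$, then $x^\star$ lies within squared distance $E+\delta$ of the known point $\sum_{j\le t}\alpha_jv_j$. By Anderson's inequality, a ball of given radius has the largest Gaussian measure when it is centered at the mean. For $\xi\sim\mathcal N(0,\Gamma')$, Laurent and Massart (2000, Lemma 1) give
$$\mathbb P\big(\|\xi\|^2\le\operatorname{tr}\Gamma'-a\big)\le\exp\!\big(-a^2/(4\|\Gamma'\|_F^2)\big)\le e^{-a^2d/4}.$$

The event therefore has probability at most $e^{-(g-E)^2d/64}$ under the new law. Multiplying by $e^{o(d)}$ proves (a).

### D.2 The Loss Floor

In (W) we have $E_\infty>0$. By (a), it suffices to prove that
$$\|Xv\|\ge c'\|v\|\quad\text{for all }v\in V_k+\operatorname{span}(x^\star),$$
with probability tending to one, for some $c'>0$.

Apply Gram–Schmidt to $x^\star,v_1,\dots,v_k$, obtaining $\tilde v_0,\dots,\tilde v_k$. If a vector is dependent on the earlier ones, substitute any new direction. Each $\tilde v_t$ is determined by $M$, $x^\star$, the server's randomness and the earlier products $Z\tilde v_j$. Hence $\Xi=[Z\tilde v_0,\dots,Z\tilde v_k]$ is a standard Gaussian matrix independent of $M$.

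For $\lambda>0$, let $H=(MM^\top+\lambda I)^{-1/2}$. Then $\|HM\|\le1$. For a unit vector $v=\sum_t\omega_t\tilde v_t$,
$$\lambda^{-1/2}\|Xv\|\ge\|HXv\|\ge\sqrt{\nu/d}\,\|H\Xi\omega\|-1. \tag{8}$$

The Marchenko–Pastur law gives
$$\lim_{\lambda\downarrow0}\lim_{d\to\infty}\frac\nu d\|H\|_F^2=\begin{cases}\Delta\gamma/(1-\gamma),&\gamma<1,\\ \infty,&\gamma\ge1.\end{cases}$$
This exceeds one because $\gamma(1+\Delta)>1$. Fix $\lambda,a>0$ such that $\sqrt{\nu/d}\,\|H\|_F\ge1+3a$ with probability tending to one, and condition on such an $M$.

For each fixed unit $\omega$, Gaussian concentration gives $\sqrt{\nu/d}\,\|H\Xi\omega\|\ge1+2a$, except with probability $e^{-c_1d}$. Here $c_1>0$ does not depend on $k$.

With probability tending to one, $\|\Xi\|=O(\sqrt d)$. A net of small constant mesh then extends the bound to all unit $\omega$, with $1+a$ in place of $1+2a$. The net has $e^{O(k)}$ points, so the union bound succeeds when $k\le cd$ with $c$ small.

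Now (8) gives $\|Xv\|\ge a\sqrt\lambda$. This proves (b). ∎

## Appendix E: Proof of Theorem 5.7

Let $D_i=Y_i^\top X_i-\theta I$. Idempotence gives $D_i^2=(1-2\theta)D_i+\theta(1-\theta)I$.

Let $S_0=I$, and let $S_k$ be the sum of the $N(N-1)^{k-1}$ products $D_{i_1}\cdots D_{i_k}$ in which consecutive indices differ. Then
$$(T-\gamma I)S_k=S_{k+1}+(1-2\theta)S_k+(N-1)\theta(1-\theta)S_{k-1}\qquad(k\ge2).$$
For $k=1$ the same identity holds with $N$ in place of $N-1$, and $S_1=T-\gamma I$. Thus $S_k$ is a monic polynomial of degree $k$ in $T$.

These identities hold for any idempotents, including $N$ zero matrices. The value of the polynomial at zero is therefore
$$S_k(0)=N(N-1)^{k-1}(-\theta)^k\qquad(k\ge1).$$

Independent Haar conjugates of bounded matrices are asymptotically free (Collins and Śniady, 2006). That is, a product of centered polynomials in $D_i,D_i^\top$, with consecutive factors from different clients, has normalized trace tending to zero. The convergence holds in probability by concentration on the orthogonal group.

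Apply this to the inner product of two of the products above. If their first indices differ, the limit is zero. If they agree, write $D_i^\top D_i$ as its normalized trace plus a centered matrix, and continue inductively. That trace tends to $\theta(1+\Delta-\theta)$. Hence the $S_k$ are asymptotically orthogonal, with
$$\tfrac1d\|S_k\|_F^2\to N(N-1)^{k-1}\big(\theta(1+\Delta-\theta)\big)^k\qquad(k\ge1).$$

The law of $(T,x^\star)$ is rotation invariant, so Lemma A.2 applies to every server. The Gram-matrix and Cauchy–Schwarz arguments of Appendix B give the optimal error
$$\Big[\sum_{k\le R}S_k(0)^2\Big/\lim\tfrac1d\|S_k\|_F^2\Big]^{-1},$$
which is the stated formula. ∎

## Appendix F: Proof of Proposition 6.1

First take $Y_i$ proportional to $X_iP_i$. We use two standard bounds for matrices with proportional dimensions. The spectral norm is $O(1)$ with probability tending to one in each of these cases:

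- The entries are IID copies of $\xi/\sqrt d$, with $\xi$ centered and $\mathbb E\xi^4<\infty$ (Yin et al., 1988).
- The rows are independent and centered, with sub-Gaussian norm $O(d^{-1/2})$ (Vershynin, 2018).

Since $m$ is fixed, we may apply these bounds separately to the $j$th rows of all clients.

**(a)** The $d$ columns of the pair $\sqrt d\,(X_i,X_iP_i)$ are IID and centered. By sign symmetry and exchangeability of the samples, their covariance blocks are $I_m$, $\mathbb E[v\phi]I_m$ and $\mathbb E[v\phi^2]I_m$.

Their fourth moments are finite. For $\phi=1/v$, this follows from $\mathbb Ev^{-2}<\infty$ when $m\ge5$. The quadratic forms in Assumption 5.2 therefore have variance $O(1/d)$, and the first norm bound applies. Dividing $X_iP_i$ by $\mathbb E[v\phi]$ gives the formula for $\Delta$.

The entries of Table 1 follow from $v=s^2\chi_m^2/m$. Since $\mathbb Ev=1$, Cauchy–Schwarz gives $\Delta>0$ unless $\phi(v)$ is constant.

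**(b)** The matrix $\operatorname{Ortho}(a)$ is Haar distributed. By concentration on the orthogonal group, $\tilde a=\operatorname{Ortho}(a)/\sqrt p$ has sub-Gaussian norm $O(d^{-1/2})$. The second norm bound applies.

The pair $(a,\tilde a)$ is invariant under signed permutations of rows and of columns. Its covariance blocks are therefore multiples of the identity. We have $\|\tilde a\|_F=1$, and the quarter-circle law gives $\langle a,\tilde a\rangle\to8/(3\pi)$.

For concentration of the quadratic forms, replace the polar factor by the map $t\mapsto\min\{1,t/\epsilon\}$ applied to the singular values of $\sqrt p\,a$. This changes $\tilde a$ by $O(\sqrt\epsilon)+o(1)$ in $L^2$. It also makes $\tilde a$ a $(1/\epsilon)$-Lipschitz function of $a$ in Frobenius norm. The Gaussian Poincaré inequality then bounds the variances by $O(1/(\epsilon^2d))$. Let $d\to\infty$ and then $\epsilon\to0$.

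**(c)** Given the $O_i$, the rows of $X$ are independent Gaussian vectors with covariances of norm $O(1/d)$, and so are the rows of $Y$. The second norm bound applies.

The Gram blocks $X_iX_i^\top$, $X_iY_i^\top$ and $Y_iY_i^\top$ tend to $I_m$, $I_m$ and $(\lim\overline{\operatorname{tr}}\Lambda^{-1})I_m$. For bounded $u,v,M$ and Haar $O$, we have $u^\top O^\top MOv=\langle u,v\rangle\overline{\operatorname{tr}}M+o(1)$. Together with rotation invariance, this gives Assumption 5.2.

**Local steps.** In each case there is a constant $c>0$ with
$$\max_i\|X_iP_iX_i^\top-cI_m\|\to0.$$
This follows from a union bound, using Bernstein's inequality in (a) and (c) and Gaussian concentration of the nuclear norm in (b). The factor $\psi(X_iP_iX_i^\top)$ in (1) is thus $\psi(c)I_m+o(1)$, uniformly in $i$. We have $\psi(c)>0$ when $0<\eta_lc<2$, and also when $\psi(t)=1/t$. This scalar is removed by the normalization, so $\Delta$ is unchanged. ∎
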